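# Large deviations for square-root diffusions on singular algebraic domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a large deviation principle for the joint maximum likelihood estimator of the drift parameters of a square-root diffusion in any dimension, under the Feller condition. The boundary of the state space may be singular, the process need not be reversible, and no explicit Laplace transform is required. The rate function combines the Donsker–Varadhan cost, a defect measure on the boundary, and a term computed from a resolution of the singularities of the boundary. We make it explicit for Wright–Fisher, Wishart and Dyson processes. For the repulsion parameter of the last two, it is an elementary function of the real log canonical threshold of the boundary.

## 1. Introduction

By a square-root diffusion we mean the solution of
$$\mathrm dX_t=\Big(\tfrac12\operatorname{div}a+a\xi\Big)(X_t)\,\mathrm dt+a^{1/2}(X_t)\,\mathrm dB_t,\qquad X_0=x\in D,\tag{1.1}$$
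where the domain $D\subset\mathbb R^n$ is bounded by algebraic hypersurfaces and the matrix $a$ degenerates on $\partial D$ in the normal direction. The simplest example is the Cox–Ingersoll–Ross (CIR) process $\mathrm dX_t=(\nu+bX_t)\,\mathrm dt+2\sqrt{X_t}\,\mathrm dB_t$. Other examples are Wright–Fisher diffusions, Wishart processes, and Dyson Brownian motion viewed as a diffusion on the polynomials with simple real roots. We work under the Feller condition, which for the CIR process means $\nu>2$ and $b<0$.

We observe the path on $[0,T]$ and estimate $\theta\in\mathbb R^p$ in the model $\xi_\theta=\omega_0+\sum_{j=1}^p\theta_j\omega_j$. Write $\langle\omega,\omega'\rangle=\omega\cdot a\omega'$ and $|\omega|^2=\langle\omega,\omega\rangle$ for vector fields, and set
$$N_T(\omega)=\frac1T\int_0^T\omega(X_t)\cdot\Big(\mathrm dX_t-\tfrac12\operatorname{div}a(X_t)\,\mathrm dt\Big),\qquad A_T(V)=\frac1T\int_0^TV(X_t)\,\mathrm dt .$$
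The maximum likelihood estimator (MLE) $\widehat\theta_T$ is the solution $\alpha\in\mathbb R^p$ of the linear system
$$N_T(\omega_j)=A_T(\langle\omega_j,\xi_\alpha\rangle),\qquad 1\le j\le p.\tag{1.2}$$

Large deviation principles (LDP) for one-parameter estimators of this kind were obtained by Florens-Landais and Pham [FP] for the Ornstein–Uhlenbeck process, by Zani [Z] for the CIR process, and by Demni and Zani [DeZ] for the Jacobi process. Bercu and Richou [BR] treated both parameters of the shifted Ornstein–Uhlenbeck process. Du Roy de Chaumaray [R] treated both parameters of the CIR process, and found that the rate function is the minimum of two functions, one for each end of $(0,\infty)$. These proofs are one-dimensional and rest on explicit Laplace transforms. The MLE of Wishart and Wright–Fisher processes is studied in [AKR] and [J], but we know of no LDP for it in higher dimension.

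The general theory does not give these results. It covers occupation measures [DV], line integrals on compact manifolds [KKT], and observables that are negligible with respect to the drift of a Lyapunov function [FS]. The functionals in (1.2) have the same order as that drift. Ge [G] recently handled one observable of this critical order, the entropy production of a uniformly elliptic diffusion on $\mathbb R^n$, for which the rate function is convex.

We prove an LDP for $\widehat\theta_T$ in every dimension and identify what replaces the minimum found in [R]. Let $f_1,\dots,f_k$ be the equations of the boundary. A deviation of the MLE can be caused by a brief final excursion to a point where $f_i\approx e^{-Tu_i}$ for each $i$. Which vectors $u$ are possible, and part of their cost, are determined by the singularities of $\partial D$. The two ends of the half-line are the simplest case.

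Section 2 states the results and Section 3 collects estimates on the process. The upper and lower bounds are proved in Sections 4 and 5, and are applied to the estimators in Section 6. Appendices A and B contain the volume computation and the verification of the examples.

## 2. Main results

Let $f_1,\dots,f_k$ be pairwise coprime real polynomials and let $D$ be a connected component of $\{f_1>0,\dots,f_k>0\}$. Put $U_i=-\log f_i$. If $D$ is bounded, let $E=\overline D$. If $D$ is unbounded, let $E=\overline D\cup\{\infty\}$, and fix also a polynomial $U_0$ which is at least $1$ on $\overline D$ and tends to infinity at infinity in $\overline D$. The index $i=0$ is present only in this second case.

The set $E$ is compact and metrisable. Put $\partial=E\setminus D$ and $F_0=\{\infty\}$, and for $i\ge1$ let $F_i$ be the closure in $E$ of $\overline D\cap\{f_i=0\}$. We write
$$U=(U_i)_i,\qquad G_i=|\nabla U_i|^2,\qquad G=1+\sum_iG_i,\qquad L_0=\tfrac12\operatorname{div}(a\nabla),\qquad L_\omega=L_0+\langle\omega,\nabla\rangle .$$
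A function is $o(G)$ if its ratio to $G$ tends to zero at $\partial$. Our standing assumptions are the following.

**(H1)** The symmetric matrix $a$ is analytic near $\overline D$ and positive definite on $D$. For $i\ge1$, $a\nabla f_i=f_ih_i$ with $h_i$ analytic near $\overline D$.

**(H2)** $G\to\infty$ at $\partial$. For $i\geq1$, the set $F_i$ is nonempty, and the points where $\nabla f_i\ne0$ and no other $f_j$ vanishes are dense in it.

**(H3)** If $D$ is unbounded, then $\int_D\prod_if_i^2\,\mathrm dx=\infty$, and the following ratios tend to $0$ at $\infty$: $L_0U_i/G$ for all $i$, $\langle\nabla U_i,\nabla U_j\rangle/G$ for $i\ne j$, and $G_i/G$ when $\infty\notin F_i$.

Condition (H1) is the usual boundary equation for a diffusion that preserves an algebraic domain [BOZ, FL].

A smooth function $V$ and a smooth vector field $\omega$ on $D$ are called *admissible* if
$$V=\sum_i\kappa_i^VG_i+o(G),\qquad\Big|\omega+\sum_i\kappa_i^\omega\nabla U_i\Big|^2=o(G),$$
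for some continuous functions $\kappa_i^V,\kappa_i^\omega$ on $E$. An admissible field $\xi$ satisfies the *Feller condition* if $\kappa_i^\xi>0$ on $F_i$ for every $i$. All LDPs below have speed $T$ and hold for every starting point in $D$.

### 2.1. The volume exponent of the boundary

For $y\in E$ and a real vector $u=(u_i)$, let
$$B_T^\delta(y,u)=\big\{x\in D:\ \operatorname{dist}_E(x,y)<\delta,\ \max_i|U_i(x)/T-u_i|<\delta\big\}.$$
By resolution of singularities, the part of $D$ near $y$ is covered by finitely many charts $z\mapsto\pi(z)$, with $\pi(0)=y$, in which
$$|f_i\circ\pi|\asymp\prod_{e=1}^n|z_e|^{m_{ie}},\qquad|\det \mathrm D\pi|\asymp\prod_{e=1}^n|z_e|^{j_e-1},\qquad |U_0\circ\pi|\asymp\prod_{e=1}^n|z_e|^{-q_e}.$$
Here $q=0$ unless $y=\infty$. The charts are described in Appendix A.

**Proposition 2.1.** *The quantity*
$$\ell(y,u)=-\lim_{\delta\downarrow0}\limsup_{T\to\infty}\frac1T\log\operatorname{vol}B_T^\delta(y,u)\in[0,\infty]$$
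*is unchanged if $\limsup$ is replaced by $\liminf$. It is infinite unless $u\ge0$ and $y\in F_i$ whenever $u_i>0$. Under these conditions, with $\min\emptyset=\infty$,*
$$\ell(y,u)=\min_\pi\ \min\Big\{\sum_ej_et_e:\ t\in\mathbb R_+^n,\ \ t_e=0\text{ if }q_e>0,\ \ \sum_em_{ie}t_e=u_i\text{ for }i\ge1\Big\}.\tag{2.1}$$

*Proof.* See Appendix A. ∎

In particular $\ell$ is lower semicontinuous, positively homogeneous in $u$, and satisfies $\ell(y,0)=0$.

### 2.2. Large deviations for the functionals

A *stationary pair* $(\mu,w)$ consists of a probability measure $\mu$ on $D$ and a Borel vector field $w$ such that $\mu(G+|w|^2)<\infty$ and $\mu(L_w\varphi)=0$ for all $\varphi\in C_c^\infty(D)$.

A *scenario* $s=(\mu,w,\sigma,y,u)$ consists of a stationary pair, finite nonnegative measures $\sigma_i$ on $F_i$, a point $y\in E$ and a vector $u\ge0$. The pair $(\mu,w)$ describes the bulk of the path. The measure $\sigma_i$ records the part of $A_T(G_i)$ gathered very close to the boundary; it is a defect measure in the sense of Lions [L]. The pair $(y,u)$ describes the endpoint. We attach to $s$ the values
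$$N(\omega)=\mu(\langle w,\omega\rangle)-\sum_i\kappa_i^\omega(y)u_i,\qquad A(V)=\mu(V)+\sum_i\sigma_i(\kappa_i^V).\tag{2.2}$$
With $\kappa_i=\kappa_i^\xi$ and $0/0=0$, its cost is
$$\mathcal J_\xi(s)=\frac12\mu(|w-\xi|^2)+\sum_i\Big(\frac12\sigma_i(\kappa_i^2)+\kappa_i(y)u_i+\frac{u_i^2}{2\sigma_i(\{y\})}\Big)+\ell(y,u).\tag{2.3}$$

Fix finitely many admissible fields and functions. Let $Y_T$ be the vector of the corresponding $N_T(\omega)$ and $A_T(V)$, and let $Y(s)$ be the vector of their values (2.2). Put $Z_T=(X_T,U(X_T)/T,Y_T)$ and $Z(s)=(y,u,Y(s))$.

**Theorem 2.2.** *If $\xi$ satisfies the Feller condition, then $(Z_T)$ satisfies an LDP with good rate function*
$$\mathcal I(z)=\min\{\mathcal J_\xi(s):Z(s)=z\}.$$

*Proof.* See Sections 4 and 5. ∎

### 2.3. The MLE and a simplified estimator

Assume that $\omega_0,\dots,\omega_p$ are admissible and that every nontrivial linear combination of $\omega_1,\dots,\omega_p$ is nonzero almost everywhere. Assume the Feller condition for $\xi_\theta$ at the true value $\theta$ only.

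Each simplified estimator of [R] discards one of two terminal terms. We discard all of them, and define $\widetilde\theta_T$ by (1.2) with $N_T(\omega_j)$ replaced by
$$N_T(\omega_j)+\frac1T\sum_i\kappa_i^{\omega_j}(X_T)\,U_i(X_T).$$
For gradient fields this is essentially score matching [H]. Both estimators are set to $0$ if the system is singular.

**Theorem 2.3.** *The MLE $\widehat\theta_T$ satisfies an LDP with good rate function*
$$I(\alpha)=\min\big\{\mathcal J_{\xi_\theta}(s):\ N(\omega_j)=A(\langle\omega_j,\xi_\alpha\rangle)\text{ for }1\le j\le p\big\},$$
*which vanishes only at $\theta$. The estimator $\widetilde\theta_T$ satisfies an LDP whose good rate function $\widetilde I$ is the same minimum restricted to $u=0$. Thus $\widetilde I\ge I$, although $\widetilde\theta_T-\widehat\theta_T=O_{\mathbb P}(1/T)$.*

*Proof.* This theorem and the two results below are proved in Section 6. ∎

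**Remark 2.4.** For the Wright–Fisher diffusion with any number of types, every drift $(b_i)$ that is smooth on the closed simplex is admissible. The Feller condition is $b_i>1/2$ on $\{x_i=0\}$. Theorem 2.3 therefore covers the joint estimation of a general mutation matrix and of frequency-dependent selection, a model that is in general not reversible. It also covers Dyson Brownian motion in a confining polynomial potential of known even degree, with the repulsion and all nonconstant coefficients unknown. It does not cover a Wishart process with a non-scalar drift matrix, which is not admissible at infinity.

### 2.4. Explicit rate functions

Call the model *solvable* if $\xi_\theta=-\sum_i\theta_i\nabla U_i$ with all $\theta_i>0$, and if
$$L_0U_i=d_i\ge0,\qquad\langle\nabla U_i,\nabla U_j\rangle=-c_{ij}<0\quad(i\ne j)$$
are constants, with $d\ne0$. Let $\mathcal Q$ be the set of positive definite matrices with off-diagonal entries $-c_{ij}$, and put $\ell(u)=\min_y\ell(y,u)$.

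**Theorem 2.5.** *In a solvable model,*
$$I(\alpha)=\inf\Big\{\tfrac12(\alpha-\theta)\cdot Q(\alpha-\theta)+2u\cdot Q^{-1}d+\ell(u):\ Q\in\mathcal Q,\ u=d-Q\alpha\ge0\Big\}.\tag{2.4}$$
*If all $\alpha_i$ are positive, then $\widetilde I(\alpha)=\frac12(\alpha-\theta)\cdot Q_\alpha(\alpha-\theta)$, where $Q_\alpha$ is the unique matrix in $\mathcal Q$ with $Q_\alpha\alpha=d$. Otherwise $\widetilde I(\alpha)=\infty$. In every solvable model, $\widetilde I\neq I$.*

Besides the CIR process, the following models are solvable for every $m\ge2$.

- The $m\times m$ Wishart process $\mathrm dX=(\nu\,\mathrm{Id}+bX)\,\mathrm dt+\sqrt X\,\mathrm dB+\mathrm dB^{\top}\sqrt X$.
- Dyson Brownian motion with $m$ particles, $\mathrm d\lambda_j=\mathrm dB_j+\big(b\lambda_j+\frac\beta2\sum_{l\ne j}(\lambda_j-\lambda_l)^{-1}\big)\mathrm dt$.
- The Wright–Fisher diffusion with $m$ types and drift $\nu_i-x_i\sum_j\nu_j$.

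The data are as follows. In the first three rows the indices are $i=0,1$.

| Model | $\theta$ | $d$ | $c_{ij}$ | $\ell(u)$ for $u\ge0$ |
|---|---|---|---|---|
| CIR | $(-\frac b4,\frac{\nu-2}4)$ | $(2,0)$ | $4$ | $u_1$ if $u_0u_1=0$, else $\infty$ |
| Wishart | $(-\frac b4,\frac{\nu-m-1}4)$ | $(m(m+1),0)$ | $4m$ | $u_1$ |
| Dyson | $(-\frac b2,\frac{\beta-1}4)$ | $(\frac{m(m+1)}2,0)$ | $2m(m-1)$ | $(\frac12+\frac1m)u_1$ |
| Wright–Fisher | $\theta_i=\nu_i-\frac12$ | $d_i=\frac{m-1}2$ | $1$ | $\sum u_i$ if $\prod u_i=0$, else $\infty$ |

**Remark 2.6.** For the CIR process, the branches $u_1=0$ and $u_0=0$ of (2.4) are the two rate functions whose minimum appears in [R, Theorem 2.3]. The convex function in [R, Lemma 6.1] is finite also when both terminal terms are nonzero. That event is impossible, so this function gives only the upper bound there; the final theorem of [R] is confirmed. For the Wright–Fisher diffusion, $I$ is a minimum of $m$ functions. For the Wishart and Dyson processes, the two terminal effects can occur together.

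When $k=1$, define the real log canonical threshold of the boundary by
$$\gamma=\sup\{t:\ f_1^{-t}\text{ is integrable on every bounded subset of }D\}.$$

**Corollary 2.7.** *Consider a solvable model with $k=1$ in which only $\theta_1$ is unknown. Put $\bar d=d_1+c_{01}\theta_0$, or $\bar d=d_1$ if $D$ is bounded, and*
$$\alpha_*=\tfrac13\Big(\sqrt{(\theta_1+\gamma)^2+3\theta_1^2}-\theta_1-\gamma\Big).$$
*The MLE of $\theta_1$ satisfies an LDP with good rate function*
$$I(\alpha)=\begin{cases}\bar d\,\Big(2\sqrt{(\alpha-\theta_1)^2-2\gamma\alpha}-2\alpha+\gamma\Big)&\text{if }\alpha\le\alpha_*,\\[1ex] \bar d\,\dfrac{(\alpha-\theta_1)^2}{2\alpha}&\text{if }\alpha\ge\alpha_*.\end{cases}$$

For the Wishart process, $\gamma=1$, a value attained at matrices of rank $m-1$. For Dyson Brownian motion, $\gamma=\frac12+\frac1m$, a value which comes from the collision of all $m$ particles.

## 3. Some estimates for the process

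The positive constants $c,C$ may change from line to line. Let $\mathcal A$ be the algebra of smooth functions on $\mathbb R^n$ that are constant outside a compact set; it is dense in $C(E)$. A *potential* is a function $\Phi=\sum_i\eta_iU_i$ with positive $\eta_i\in\mathcal A$. We fix smooth bounded domains $D_m\uparrow D$ with $\overline{D_m}\subset D_{m+1}$. The law of (1.1) with drift field $\omega$ is denoted by $\mathbb P_x^\omega$.

**Lemma 3.1.**

*(a) The functions $L_0U_i$ and $\langle\nabla U_i,\nabla U_j\rangle$, $i\ne j$, are $o(G)$. Moreover $G_i/G\to0$ at every point of $\partial\setminus F_i$.*

*(b) For $g\in\mathcal A$, the functions $U_i^2|\nabla g|^2$ and $L_0(gU_i)$ are $o(G)$.*

*(c) For $C_0$ large, $W=C_0+\sum_iU_i$ satisfies $W\ge1$ and $|U_i|\le CW$. At $\partial$ we have $W\to\infty$ and $U_i^-/W\to0$. For every potential $\Phi$, the function $e^{-2\Phi}$ is integrable on $D$.*

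*Proof.* At $\infty$, (a) is assumed in (H3). Near a finite point, $L_0U_i=-\frac12\operatorname{div}h_i$ is bounded for $i\geq 1$. For distinct $i,j\geq1$ we have $f_i\,h_i\cdot\nabla f_j=f_j\,h_j\cdot\nabla f_i$. The complex zero sets of $f_i$ and $f_j$ have no common component, so $f_j$ divides $h_i\cdot\nabla f_j$ as an analytic germ. Hence $\langle\nabla U_i,\nabla U_j\rangle=h_i\cdot\nabla f_j/f_j$ is locally bounded. The terms involving $U_0$ are locally bounded, and so is $G_i$ away from $F_i$. Since $G\to\infty$, (a) follows.

The function $1/G$, extended by $0$ to $\partial D$, is continuous and subanalytic on $\overline D$. The Łojasiewicz inequality [BM, Theorem 6.4] gives $G\ge c(\prod f_i)^{-c}$ on bounded sets. Thus $|U_i|\le C(1+\log G)$ on the support of $\nabla g$, which with (a) proves (b).

Finally, a semialgebraic function that tends to infinity grows at least like a power. So $U_0\ge c\|x\|^{c}$ on $D$, whereas $U_i\ge-C\log(2+\|x\|)$ for $i\ge1$. This gives (c). ∎

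Consequently, $\langle\omega,\omega'\rangle$ is admissible with coefficients $\kappa_i^\omega\kappa_i^{\omega'}$ whenever $\omega,\omega'$ are admissible. For a potential $\Phi$, the field $-\nabla\Phi$ is admissible with coefficients $\eta_i$.

**Lemma 3.2.** *If $\xi$ satisfies the Feller condition, then $L_\xi W\le C-cG$. The process stays in $D$ and is positive recurrent, and its invariant law integrates $G$. For some $\varepsilon>0$,*
$$\mathbb E_x^\xi\exp\big(\varepsilon W(X_T)+\varepsilon TA_T(G)\big)\le e^{C(W(x)+T)}.$$

*Proof.* We have $L_\xi W=-\sum_i\kappa_i^\xi G_i+o(G)$. Near a given point of $\partial$, each index $i$ satisfies $\kappa_i^\xi>0$ or $G_i/G\to0$. Compactness of $\partial$ gives the drift inequality, and the next assertions are the usual Foster–Lyapunov criteria.

The local martingale $M_T=W(X_T)-W(x)-TA_T(L_\xi W)$ has bracket at most $CTA_T(G)$. The last assertion follows from $\mathbb E\exp(\lambda M_T-\frac{\lambda^2}2\langle M\rangle_T)\le1$ with $\lambda$ small. ∎

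The next lemma is the point at which the volume exponent enters.

**Lemma 3.3.** *Let $\Phi$ be a potential and let $K\subset D$ be compact.*

*(a) Suppose that $\omega$ is smooth and equals $-\nabla\Phi$ outside a compact subset of $D$. Then, for all $x\in K$, $t\ge1$ and Borel sets $B\subset D$,*
$$\mathbb P_x^\omega(X_t\in B)\le C\int_Be^{-2\Phi}\,\mathrm dz.$$

*(b) Suppose that $\omega=-\nabla\Phi$. For every $R$ there is $c>0$ such that, for all $x\in K$, $t\ge4$ and Borel sets $B\subset\{W\le Rt\}$,*
$$\mathbb P_x^\omega(X_t\in B)\ge c\int_Be^{-2\Phi}\,\mathrm dz.$$

*Proof.* (a) We may assume that $D_1$ contains $K$ and the support of $\omega+\nabla\Phi$. For $m\ge2$, let $p_m(t,\cdot)$ be the density, with respect to $e^{-2\Phi}\mathrm dz$, of the process killed on leaving $D_m$. It has mass at most $1$. Extended by zero to $t\le0$, it solves the forward equation away from $(0,x)$.

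Interior parabolic estimates therefore bound $p_m$ on $(0,\infty)\times\partial D_1$ and on $[1,\infty)\times D_1$, uniformly in $m$ and $x\in K$. On $D_m\setminus\overline{D_1}$ the generator is symmetric for $e^{-2\Phi}\mathrm dz$, so the forward equation there is $\partial_tp_m=L_\omega p_m$. The initial values and the values on $\partial D_m$ vanish. The maximum principle extends the bound to this region, and we let $m\to\infty$.

(b) Let $\tau$ be the hitting time of the compact set $K_1=\{G\le R'\}$. For $R'$ large and $z\in B$, Lemma 3.2 gives $\mathbb E_z\tau\le W(z)/(cR'-C)\le t/4$. Hence $\mathbb P_z(\tau\le t/2)\ge1/2$.

By (a), there is a compact set $K_2\subset D$ such that $\mathbb P_{x'}(X_r\in K_2)\ge1/2$ for all $x'\in K_1$ and $r\ge1$. Thus $\mathbb P_z(X_{t-1}\in K_2)\ge1/4$ on $B$. The transition density at time $1$ is bounded below on $K\times K_2$. By reversibility,
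$$\mathbb P_x(X_t\in B)\ge c\int_{K_2}\mathbb P_z(X_{t-1}\in B)\,e^{-2\Phi}\mathrm dz=c\int_B\mathbb P_z(X_{t-1}\in K_2)\,e^{-2\Phi}\mathrm dz,$$
and the claim follows. ∎

Let $\chi_m=\chi(W/m)$, where $\chi$ is smooth, takes values in $[0,1]$, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. Then $\chi_m\in C_c^\infty(D)$. Its derivatives vanish outside $\{m\le W\le2m\}$, and
$$|\nabla\chi_m|^2\le CG/m^2,\qquad|L_w\chi_m|+|L_w\chi_m^2|\le C(G+|w|^2)/m.\tag{3.1}$$

**Lemma 3.4.**

*(a) If $(\mu,w)$ is a stationary pair, then $\mu(L_w\varphi)=0$ for $\varphi=gU_i$ with $g\in\mathcal A$, and hence for $\varphi=W$.*

*(b) For each $y\in F_i$ there are stationary pairs $(\mu_m,w_m)$ and positive numbers $r_m\to0$ such that $r_m\mu_m(|w_m|^2)\to0$ and $r_m\mu_m(V)\to\kappa_i^V(y)$ for every admissible $V$.*

*Proof.* (a) Use the test function $\chi_m\varphi$. By (3.1) and $|\varphi|\le CW$,
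$$|L_w(\chi_m\varphi)-\chi_mL_w\varphi|\le C(G+|w|^2)\mathbf 1_{W\ge m}.$$
Dominated convergence gives the result.

(b) Take $r_m=1/\mu_m(G_i)$. It suffices to arrange that $r_mG_i\mu_m\to\delta_y$ weakly on $E$ and that $r_m\mu_m(1+|w_m|^2+\sum_{j\ne i}G_j)\to0$.

Suppose $i\ge1$. By (H2) and a diagonal argument, we may assume that $y$ is finite, that $\nabla f_i(y)\ne0$, and that no other $f_j$ vanishes at $y$. Let $\varphi\ge0$ be smooth, positive at $y$ and supported in a small ball. Put $\psi=\varphi f_i^\varepsilon$. The measure $\mu\propto\psi^2\mathrm dx$ on $D$ and the field $w=\nabla\psi/\psi$ form a stationary pair, and
$$\int_D\psi^2G_i=\int_D\varphi^2\,(h_i\cdot\nabla f_i)\,f_i^{2\varepsilon-1}<\infty,\qquad\int_D\psi^2|w|^2\le C+2\varepsilon^2\int_D\psi^2G_i .$$
The function $h_i\cdot\nabla f_i$ is nonnegative on $\overline D$. It does not vanish identically on $\{f_i=0\}$ near $y$, since otherwise $G$ would be bounded there. So the first integral tends to infinity as $\varepsilon\to0$, while $\int\psi^2(1+\sum_{j\ne i}G_j)$ stays bounded. Let $\varepsilon\to0$ and then shrink the ball.

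Suppose $i=0$. Take $\Phi=\varepsilon U_0+\sum_{j\ge1}U_j$, $\mu\propto e^{-2\Phi}\mathrm dx$ and $w=-\nabla\Phi$. This is a stationary pair by Lemma 3.2. By (H3), $\mu\to\delta_\infty$ as $\varepsilon\to0$, so $\mu(G)\to\infty$. Part (a) with $\varphi=U_j$, together with Lemma 3.1(a), gives $\mu(G_j)=o(\mu(G))$ for $j\ge1$. Hence also $\mu(|w|^2)=o(\mu(G))$. Since $G_0$ is bounded on bounded sets, $G_0\mu/\mu(G_0)\to\delta_\infty$. ∎

We shall use three further facts. Put $H_T(\omega)=N_T(\omega)-\frac12A_T(|\omega|^2)$, and let $H(\omega)=N(\omega)-\frac12A(|\omega|^2)$ be its value on a scenario.

First, $\exp\big(T(H_T(\omega)-H_T(\xi))\big)$ is a positive local martingale under $\mathbb P^\xi_x$. It is the density of $\mathbb P_x^\omega$ up to time $T$ when both fields satisfy the Feller condition.

Second, expanding (2.3) gives
$$\mathcal J_\xi(s)+H(\xi)=\frac12\mu(|w|^2)+\sum_i\frac{u_i^2}{2\sigma_i(\{y\})}+\ell(y,u),\tag{3.2}$$
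which does not depend on $\xi$.

Third, if $\zeta=-\sum_i\eta_i\nabla U_i$ with positive constants $\eta_i$, the inequality of arithmetic and geometric means gives
$$\mathcal J_\zeta(s)\ge2\eta\cdot u+\ell(y,u).\tag{3.3}$$
When $\ell(y,u)<\infty$, equality holds if and only if $w=\zeta$ $\mu$-almost everywhere and $\sigma_i=(u_i/\eta_i)\delta_y$ for all $i$.

## 4. Proof of the upper bound in Theorem 2.2

**Proposition 4.1.** *Let $\xi$ satisfy the Feller condition, let $K\subset D$ be compact, and let $r\geq 0$. Let $(\mathcal C_m)$ be decreasing closed sets such that, for every $m$,*
$$\limsup_{T\to\infty}\frac1T\log\sup_{x\in K}\mathbb P_x^\xi(Z_T\in\mathcal C_m)\ge-r .$$
*Then there is a scenario $s$ with $Z(s)\in\bigcap_m\mathcal C_m$ and $\mathcal J_\xi(s)\le r$.*

*Proof.* **Step 1: likely events.** Call a family of events indexed by $(T,x)$ *likely* if, for some $r'>r$, its complement has $\mathbb P^\xi_x$-probability at most $e^{-r'T}$ for all $x\in K$ and all large $T$. Finite intersections of likely families are likely. Almost sure identities are likely; this applies to each instance of the linearity of $N_T$ and of Itô's formula
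$$N_T(\nabla\varphi)=\frac{\varphi(X_T)-\varphi(x)}T-A_T(L_0\varphi).\tag{4.1}$$
The following families are also likely, for every $r'>r$.

1. $A_T(G)+W(X_T)/T\le R$, for a suitable constant $R$. This follows from Lemma 3.2.
2. $H_T(\omega)-H_T(\xi)\le r'$, for each admissible $\omega$. This follows from Markov's inequality.
3. Either $X_T\notin B_T^\delta(y',u')$, or
$$H_T(\omega)-H_T(\xi)+2\Phi(X_T)/T+l\le r'.$$
Here $(\omega,\Phi)$ is as in Lemma 3.3(a), the pair $(y',u')$ is arbitrary, $l<\ell(y',u')$, and $\delta$ is so small that $\operatorname{vol}B_T^\delta(y',u')\le e^{-lT}$ for large $T$.

Indeed, by Lemma 3.3(a), the third event fails with probability at most
$$e^{-(r'-l)T}\,\mathbb E_x^\omega\big[e^{2\Phi(X_T)};X_T\in B_T^\delta(y',u')\big]\le Ce^{-r'T}.$$

**Step 2: passage to the limit.** For each likely family and each $m$, the hypothesis provides $T\ge m$, $x\in K$ and an outcome that lies in this family and satisfies $Z_T\in\mathcal C_m$. These choices form a net, directed by shrinking the family and increasing $m$. Every likely family holds eventually along this net. We take limits along an ultrafilter containing all its tails.

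By item 1, the quantities $U(X_T)/T$ and $A_T(V)$ are eventually bounded. By item 2 applied to $\xi\pm\omega$, so is each $N_T(\omega)$. We obtain limits $y$ of $X_T$ and $u$ of $U(X_T)/T$, with $u\ge0$ by Lemma 3.1(c). We also obtain linear functionals $A$ and $N$ on the admissible functions and fields. The limit of $Z_T$ belongs to every $\mathcal C_m$. Item 2, applied to all multiples of $\omega$, gives
$$N(\omega)^2\le C\,A(|\omega|^2).\tag{4.2}$$

**Step 3: the limit is a scenario.** The occupation measures $\mu_T=\frac1T\int_0^T\delta_{X_t}\mathrm dt$ converge weakly on $E$ to some $\mu$. Since $G\to\infty$ at $\partial$, item 1 gives $\mu(D)=1$ and $\mu(G)\le R$. The measures $G_i\mu_T$ converge to $G_i\mu+\sigma_i$, where $\sigma_i\geq0$ is carried by $\partial$. By Lemma 3.1(a), $\sigma_i$ is carried by $F_i$.

If $V=o(G)$, then $|V-\chi_mV|\le\delta G$ for large $m$, so $A(V)=\mu(V)$. This proves the formula for $A$ in (2.2).

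By (4.2) and the Riesz theorem, there is a field $w$ with $\mu(|w|^2)<\infty$ such that $N(\omega)=\mu(\langle w,\omega\rangle)$ for all smooth $\omega$ with compact support in $D$. Formula (4.1) for $\varphi\in C_c^\infty(D)$ shows that $(\mu,w)$ is a stationary pair.

For $g\in\mathcal A$, formula (4.1) and Lemmas 3.1(b) and 3.4(a) give
$$N(\nabla(gU_i))=g(y)u_i-\mu(L_0(gU_i))=g(y)u_i+\mu(\langle w,\nabla(gU_i)\rangle).$$
This is the formula for $N$ in (2.2), for the field $\nabla(gU_i)$.

For a general admissible $\omega$, choose $g_i\in\mathcal A$ with $|g_i-\kappa_i^\omega|\le\delta$, and put
$$\omega'=(1-\chi_m)\Big(\omega+\sum_i\nabla(g_iU_i)\Big).$$
The formula holds for $\omega-\omega'$, and $|\omega'|^2\le C\delta^2G$ for large $m$. By (4.2) it holds for $\omega$ up to an error $O(\delta)$, hence exactly. Thus $s=(\mu,w,\sigma,y,u)$ is a scenario with $Z(s)\in\bigcap_m\mathcal C_m$.

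**Step 4: its cost.** Apply item 3 with $(y',u')=(y,u)$, and let $l\uparrow\ell(y,u)$ and $r'\downarrow r$. We get
$$\mu\Big(\langle w,\omega\rangle-\tfrac12|\omega|^2\Big)+\sum_i\Big(\eta_i(y)u_i-\tfrac12\sigma_i(\eta_i^2)\Big)+\ell(y,u)-H(\xi)\le r .$$
For fixed $\Phi$, the compactly supported perturbations of $-\nabla\Phi$ are dense in $L^2(\mu)$. We may therefore replace the first term by $\frac12\mu(|w|^2)$.

Now let $\eta_i$ converge boundedly to $t_i\mathbf 1_{\{y\}}$ and optimise over $t_i>0$. The sum becomes $\sum_iu_i^2/(2\sigma_i(\{y\}))$. By (3.2), $\mathcal J_\xi(s)\le r$. ∎

Taking all the $\mathcal C_m$ equal gives the upper bound of Theorem 2.2 for every closed set.

## 5. Proof of the lower bound in Theorem 2.2

We construct the path in two pieces. A long piece ends in a compact subset of $D$, and a short piece then reaches the prescribed endpoint.

### 5.1. Scenarios without a final excursion

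We use principal eigenvalues on an exhaustion of $D$, a classical device [P] that is also used in [G].

**Lemma 5.1.** *Let $s$ be a scenario with $u=0$, and let $\delta>0$. There is a compact set $K\subset D$ such that*
$$\liminf_{T\to\infty}\frac1T\log\mathbb P_x^\xi\big(\|Y_T-Y(s)\|<\delta,\ X_T\in K\big)\ge-\mathcal J_\xi(s)-\delta .$$

*Proof.* We may assume $x\in D_1$. Let $\tau_m$ be the exit time from $D_m$. For a vector $\lambda$, write $\lambda\cdot Y_T=N_T(\omega)+A_T(V)$, and put
$$\zeta=\xi+\omega,\qquad q=V+\tfrac12|\zeta|^2-\tfrac12|\xi|^2.$$
By the Girsanov and Feynman–Kac formulas,
$$\Lambda_m(\lambda)=\lim_{T\to\infty}\frac1T\log\mathbb E_x^\xi\big[e^{T\lambda\cdot Y_T};\tau_m>T\big]$$
exists and is the principal Dirichlet eigenvalue of $L_\zeta+q$ on $D_m$ [P, Chapter 3]. This eigenvalue is isolated and algebraically simple, hence analytic in $\lambda$. The Gärtner–Ellis theorem, applied conditionally on $\tau_m>T$, gives for every open set $O$
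$$\liminf_{T\to\infty}\frac1T\log\mathbb P_x^\xi(Y_T\in O,\ \tau_m>T)\ge-\inf_O\Lambda_m^* .$$

The functions $\Lambda_m$ increase to a limit $\Lambda$. The function $\inf_m\Lambda_m^*$ is convex and nonnegative, and its conjugate is $\Lambda$. Its lower semicontinuous envelope is therefore $\Lambda^*$. So it suffices to prove $\Lambda^*(Y(s))\le\mathcal J_\xi(s)$.

Fix $\lambda$ with $\Lambda=\Lambda(\lambda)<\infty$. By the Harnack inequality and Schauder estimates, the normalised principal eigenfunctions converge along a subsequence to a smooth positive solution $e^\psi$ of $(L_\zeta+q)e^\psi=\Lambda e^\psi$ on $D$. For any stationary pair $(\mu,w)$, this equation reads
$$L_w\psi=\Lambda-q+\langle w-\zeta,\nabla\psi\rangle-\tfrac12|\nabla\psi|^2 .$$

For $0<\varepsilon<1/2$, let $\rho(t)=\varepsilon^{-1}\arctan(\varepsilon t)$. This function is bounded, with $0<\rho'\le1$ and $|\rho''|\le\varepsilon\rho'$. Use
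$$2\chi_m\langle\nabla\chi_m,\nabla\psi\rangle\le\frac\varepsilon2\chi_m^2|\nabla\psi|^2+\frac2\varepsilon|\nabla\chi_m|^2$$
and maximise over $\nabla\psi$. This gives
$$L_w\big(\chi_m^2\rho(\psi)\big)\le\|\rho\|_\infty|L_w\chi_m^2|+\frac2\varepsilon|\nabla\chi_m|^2+\chi_m^2\rho'(\psi)\Big(\Lambda-q+\frac{|w-\zeta|^2}{2(1-2\varepsilon)}\Big).$$
The left side has $\mu$-integral zero. Let $m\to\infty$, using (3.1), and then let $\varepsilon\to0$. We obtain $\mu(q-\frac12|w-\zeta|^2)\le\Lambda$, that is,
$$\mu\Big(V+\langle w,\omega\rangle-\tfrac12|w-\xi|^2\Big)\le\Lambda.\tag{5.1}$$

Apply (5.1) to the pairs of Lemma 3.4(b) and multiply by $r_m$. The terms containing $w_m$ tend to zero by the Cauchy–Schwarz inequality. Hence
$$\kappa_i^V\le\tfrac12\kappa_i^2\quad\text{on }F_i .$$
Integrate this against $\sigma_i$, sum over $i$, and add (5.1) for the stationary pair of $s$. The result is $\lambda\cdot Y(s)-\mathcal J_\xi(s)\le\Lambda(\lambda)$, as required. ∎

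### 5.2. The final excursion

Let $\ell(y,u)<\infty$. Choose numbers $v_i$ with $v_i>0$ if $u_i>0$, and $v_i=0$ otherwise. Let $Y^*$ be the vector with entries $-\sum_i\kappa_i^\omega(y)u_i$ and $\sum_i\kappa_i^V(y)v_i$, and put
$$J^*=\sum_{i:\,u_i>0}\frac{(u_i+\kappa_i(y)v_i)^2}{2v_i}+\ell(y,u).$$

**Lemma 5.2.** *Let $\delta>0$. For all small $\varepsilon>0$ and every compact set $K\subset D$,*
$$\liminf_{T\to\infty}\frac1T\log\inf_{x\in K}\mathbb P_x^\xi\big(X_{\varepsilon T}\in B_T^\delta(y,u),\ \|\varepsilon Y_{\varepsilon T}-Y^*\|<\delta\big)\ge-J^*-\delta .$$

*Proof.* Put $\eta_i=u_i/v_i$ if $u_i>0$, and $\eta_i=1$ otherwise. Let $\zeta=-\sum_i\eta_i\nabla U_i$. Enlarge $Y$ so that it contains the functionals that form $H(\xi)$ and $H(\zeta)$. Set
$$t=\varepsilon T,\qquad r=\big(2\eta\cdot u+\ell(y,u)\big)/\varepsilon .$$
Lemma 3.3(b) and Proposition 2.1, applied to the sets $B_T^{\delta''}(y,u)$ with $\delta''\downarrow0$, give for every $m$
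$$\liminf_{t\to\infty}\frac1t\log\inf_{x\in K}\mathbb P_x^\zeta\big(X_t\in B_T^{1/m}(y,u)\big)\ge-r.\tag{5.2}$$

We use the upper bound to identify the paths that realise this probability. Consider a scenario $s$ with endpoint $(y,u/\varepsilon)$ and $\mathcal J_\zeta(s)\le r$. By the equality case of (3.3), $w=\zeta$ and $\sigma_i=v_i\delta_y/\varepsilon$. Lemmas 3.2 and 3.4(a) then bound $\mu(G)$ by a constant independent of $\varepsilon$. Hence $\|\varepsilon Y(s)-Y^*\|\le C\varepsilon$.

Fix $\delta'\in(0,\delta)$ and take $\varepsilon<\delta'/C$. Consider the closed sets
$$\mathcal C_m=\big\{(y',u',Y'):\ \operatorname{dist}_E(y',y)\le\tfrac1m,\ \max_i|\varepsilon u'_i-u_i|\le\tfrac1m,\ \|\varepsilon Y'-Y^*\|\ge\delta'\big\}.$$
Their intersection contains no point $Z(s)$ with $\mathcal J_\zeta(s)\le r$. By Proposition 4.1, for all large $m$,
$$\limsup_{t\to\infty}\frac1t\log\sup_{x\in K}\mathbb P_x^\zeta(Z_t\in\mathcal C_m)<-r .$$
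So (5.2) remains true when the event is intersected with $\{\|\varepsilon Y_t-Y^*\|<\delta'\}$. On this intersection,
$$\frac1T\log\frac{\mathrm d\mathbb P_x^\xi}{\mathrm d\mathbb P_x^\zeta}=\varepsilon\big(H_t(\xi)-H_t(\zeta)\big)=\sum_i\Big((\eta_i-\kappa_i(y))u_i+\tfrac12\big(\eta_i^2-\kappa_i(y)^2\big)v_i\Big)+O(\delta').$$
The sum equals $\varepsilon r-J^*$. Taking $\delta'$ small proves the lemma. ∎

### 5.3. End of the proof

Let $s$ be a scenario of finite cost. Put $v_i=\sigma_i(\{y\})$ if $u_i>0$, and $v_i=0$ otherwise. Let $s^\circ=(\mu,w,(\sigma_i-v_i\delta_y)_i,y,0)$. Then
$$Y(s)=Y(s^\circ)+Y^*,\qquad\mathcal J_\xi(s)=\mathcal J_\xi(s^\circ)+J^*.$$
Apply Lemma 5.1 to $s^\circ$ on $[0,(1-\varepsilon)T]$, then the Markov property, and then Lemma 5.2 on the remaining interval. Since $\delta$ and $\varepsilon$ are arbitrarily small, every neighbourhood $O$ of $Z(s)$ satisfies
$$\liminf_{T\to\infty}\frac1T\log\mathbb P_x^\xi(Z_T\in O)\ge-\mathcal J_\xi(s).$$
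This is the lower bound, with $\mathcal I$ defined as an infimum.

It remains to show that $\mathcal I$ is good and that the infimum is attained. Suppose $\mathcal I(z_l)\le r$ for all $l$. Let $\mathcal C_m$ be the closed $1/m$-neighbourhood of $\{z_l:l\ge m\}$. By the lower bound, Proposition 4.1 applies. It gives a scenario of cost at most $r$ whose image under $Z$ is a cluster point of $(z_l)$. Hence the level sets are compact. Taking a constant sequence shows that the infimum is attained. ∎

## 6. Proofs of the LDPs for the estimators

### 6.1. Proof of Theorem 2.3

We use the following fact [BKR, Section 2]. If a locally finite positive measure solves $L^*\mu=0$, the coefficients of $L$ are locally $\mu$-integrable, and the diffusion matrix is positive definite, then $\mu$ is absolutely continuous. This applies to every stationary pair. By our assumption on $\omega_1,\dots,\omega_p$, the matrix $\big(A(\langle\omega_j,\omega_l\rangle)\big)_{1\le j,l\le p}$ is therefore positive definite for every scenario.

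Let $Y_T$ consist of the $N_T(\omega_j)$ and the $A_T(\langle\omega_j,\omega_l\rangle)$, for $0\le j,l\le p$. Both estimators are functions of $Z_T$ that are continuous on an open set containing $\{\mathcal I<\infty\}$. The contraction principle [DZ, Theorem 4.2.1 and the remarks after it] gives both LDPs and the formula for $I$. A scenario of zero cost has $w=\xi_\theta$, $\sigma=0$ and $u=0$, which forces $\alpha=\theta$.

For $\widetilde\theta_T$, the constraint is $\mu(\langle w,\omega_j\rangle)=A(\langle\omega_j,\xi_\alpha\rangle)$. It does not involve $u$, and replacing $u$ by $0$ does not increase (2.3). This gives $\widetilde I$.

Finally, by positive recurrence, $(X_T)$ is tight in $D$ and the matrix of (1.2) converges to an invertible matrix. Hence $\widetilde\theta_T-\widehat\theta_T=O_{\mathbb P}(1/T)$. ∎

### 6.2. Proof of Theorem 2.5

The fields $-\nabla U_i$ are analytic, and they are linearly independent by (H2). So Theorem 2.3 applies. For any scenario, the matrix $Q=\big(A(\langle\nabla U_i,\nabla U_j\rangle)\big)$ belongs to $\mathcal Q$. Lemma 3.4(a) gives $N(-\nabla U_i)=d_i-u_i$. The constraint is therefore $Q\alpha=d-u$, and
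$$H(\xi_\theta)=\theta\cdot(d-u)-\tfrac12\theta\cdot Q\theta .$$

Fix $Q\in\mathcal Q$ and $(y,u)$ with $\ell(y,u)<\infty$. A positive definite matrix with negative off-diagonal entries has an inverse with positive entries. Hence $\eta=Q^{-1}(d+u)$ has positive entries. By (3.2) and (3.3), every scenario with these data satisfies
$$\mathcal J_{\xi_\theta}(s)\ge2\eta\cdot u+\ell(y,u)+H(\xi_\eta)-H(\xi_\theta).\tag{6.1}$$

Equality is attained. Take $\mu\propto e^{-2\eta\cdot U}\mathrm dx$, $w=\xi_\eta$ and $\sigma_i=(u_i/\eta_i)\delta_y$. By Lemma 3.4(a), the matrix $Q'$ of this scenario satisfies $Q'\eta=d+u=Q\eta$. Since $Q'-Q$ is diagonal and all $\eta_i$ are positive, $Q'=Q$.

The right side of (6.1) equals
$$\tfrac12(d+u)\cdot Q^{-1}(d+u)-\theta\cdot(d-u)+\tfrac12\theta\cdot Q\theta+\ell(y,u).\tag{6.2}$$
Substituting $d-u=Q\alpha$ and minimising over $y$ gives (2.4).

When $u=0$, the vector $\alpha=Q^{-1}d$ has positive entries and determines $Q$. Every such $\alpha$ occurs, with $\mu\propto e^{-2\alpha\cdot U}\mathrm dx$. This gives $\widetilde I$.

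Finally, fix $Q$ and let $u$ be a large multiple of a coordinate vector. Then $\ell(u)<\infty$ by (H2) and (2.1), and $\alpha=Q^{-1}(d-u)$ has negative entries. So $I(\alpha)<\infty=\widetilde I(\alpha)$. ∎

### 6.3. Proof of Corollary 2.7

By (2.1), for $u_0=0$ and $u_1>0$ we have $\ell(y,u)=\gamma(y)u_1$. Here $\gamma(y)$ is the least ratio $j_e/m_{1e}$ over the charts at $y$ and the coordinates with $q_e=0$ and $m_{1e}>0$. Taking $u_0>0$ does not decrease $\ell$.

For finite $y$, a change of variables shows that $\gamma(y)$ is the threshold of integrability of $f_1^{-t}$ on $D$ near $y$. At $y=\infty$, a hyperplane $\{z_e=0\}$ with $q_e=0$ contains points that are mapped to $\overline D$, so $\gamma(\infty)\ge\gamma$. Hence $\min_y\gamma(y)=\gamma$.

Put $S=A(G_1)$. The constraint in Theorem 2.3 is $\alpha S=\bar d-u_1$. Apply (6.1) and its equality case with $\eta_1=(\bar d+u_1)/S$ and $\eta_0=\theta_0$. For given $S>0$ and $u_1\geq0$, the least cost is reached at $u_0=0$ and equals
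$$\frac{(\bar d+u_1)^2}{2S}-\theta_1(\bar d-u_1)+\frac{\theta_1^2S}2+\gamma u_1 .$$
Writing $P=(\alpha-\theta_1)^2-2\gamma\alpha$, we obtain
$$I(\alpha)=\bar d(\gamma-2\alpha)+\inf\Big\{\frac{2\bar d^{\,2}}S+\frac{PS}2:\ S>0,\ \alpha S\le\bar d\Big\}.$$
The number $\alpha_*$ is the positive root of $P=4\alpha^2$. For $\alpha\le\alpha_*$, we have $P>0$ and the critical point $S=2\bar d/\sqrt P$ is allowed. For $\alpha\ge\alpha_*$, the function decreases on the allowed interval and is least at $S=\bar d/\alpha$. Substitution gives the two expressions. ∎

## Appendix A: Proof of Proposition 2.1

The case $y\in D$ is immediate, so let $y\in\partial$. We use Hironaka's theorem in the following form [W, Theorem 2.3]. Let $F\not\equiv0$ be real analytic near $y$, with $F(y)=0$. Then there is a proper analytic map $\pi$ from an $n$-dimensional manifold to a neighbourhood of $y$ that is an isomorphism over $\{F\ne0\}$. Near each point, in suitable centred coordinates, both $F\circ\pi$ and the Jacobian of $\pi$ are monomials times nonvanishing analytic functions. Every analytic factor of $F$ then has the same form. The use of this theorem to study singular integrals goes back to Atiyah [At]. In [W] it is applied to the parameter space of a statistical model.

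For finite $y$, take $F=\prod f_i$. For $y=\infty$, use the coordinate $x'=x/\|x\|^2$, and let $F$ be the product of $\|x'\|^2$ and of the numerators of the $f_i$ and of $U_0$.

Cover the compact set $\pi^{-1}(y)\cap\overline{\pi^{-1}(D)}$ by finitely many small coordinate cubes centred on it. These are the charts of Section 2.1. By properness, they cover the preimage of the part of $D$ near $y$. Each open orthant of a cube is mapped injectively, either into $D$ or into its complement. In each cube, at least one orthant is mapped into $D$.

Since $U_0\ge1$ on that orthant, all $q_e$ are nonnegative. Moreover $q\ne0$ exactly when $y=\infty$. If $q_e=0$, the generic points of the face $\{z_e=0\}$ of the orthant are mapped to $\overline D$. Hence $j_e\ge1$ and $m_{ie}\ge0$ for such $e$, and $m_{ie}>0$ implies $y\in F_i$. So the minimum in (2.1) is infinite if, for some $i\ge1$, either $u_i<0$, or $u_i>0$ and $y\notin F_i$.

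If $u_0<0$, or if $u_0>0$ and $y\neq\infty$, then $B_T^\delta(y,u)$ is empty for small $\delta$ and large $T$. In the remaining cases we prove (2.1).

*Upper bound on the volume.* On $B_T^\delta(y,u)$ we have $U_0\le CT$. So the coordinates with $q_e>0$ satisfy $|z_e|\ge T^{-C}$ and contribute only powers of $T$. Write the other coordinates as $|z_e|=e^{-Tt_e}$. For large $T$ they satisfy $|\sum_em_{ie}t_e-u_i|\le2\delta$, and the volume element is at most $T^Ce^{-T\sum j_et_e}\,\mathrm dt$.

The exponential decay rate is therefore at least the minimum of $\sum j_et_e$ under these relaxed constraints. Since $j_e\ge1$, this linear form has compact level sets on $\{t\geq0\}$. Hence the relaxed minimum tends to the one in (2.1) as $\delta\downarrow0$.

*Lower bound on the volume.* Take a minimising chart and a minimiser $t$. Perturb $t$ slightly so that $t_e>0$ whenever $q_e=0$. In an orthant that is mapped into $D$, let these coordinates range over $e^{-Tt_e}\le|z_e|\le2e^{-Tt_e}$.

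Let the remaining coordinates, if there are any, range over $r_T\le|z_e|\le(1+\varepsilon)r_T$, where $r_T=cT^{-1/\sum q_e}$. Choose $c$ and $\varepsilon$ so that $U_0/T\in(u_0,u_0+\delta)$ on this box for large $T$.

All coordinates tend to zero, so the image of the box lies in $B_T^\delta(y,u)$ for large $T$. Its volume is at least $T^{-C}e^{-T\sum j_et_e}$. Letting the perturbation of $t$ tend to zero completes the proof. ∎

## Appendix B: Verification of the examples

In each example, $L_0$ is the member of the family that is symmetric with respect to Lebesgue measure in the coordinates $x$.

**Wright–Fisher.** Take coordinates $x_1,\dots,x_{m-1}$, put $x_m=1-\sum_{i<m}x_i$, and let $f_i=x_i$ and $a_{ij}=x_i(\delta_{ij}-x_j)$. The $j$th component of $h_i$ is $\delta_{ij}-x_j$. Therefore $G_i=1/x_i-1$, $c_{ij}=1$ and $d_i=(m-1)/2$. The $x_i$ that vanish at a given point are part of a coordinate system, and they never all vanish. This gives $\ell$.

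A general drift $(b_i)$, with $\sum_ib_i=0$, corresponds to
$$\xi=-\sum_i\Big(b_i-\tfrac12(1-mx_i)\Big)\nabla U_i.$$
This proves the Wright–Fisher part of Remark 2.4.

**Wishart and CIR.** Take $f_1=\det X$ and $U_0=1+\operatorname{tr}X$. Then $h_1=4X$, $G_0=4\operatorname{tr}X$ and $G_1=4\operatorname{tr}X^{-1}$. The operator $L_0$ corresponds to $\nu=m+1$ and $b=0$. These formulas give $c_{01}$, $d$ and (H1)–(H3).

The multivariate gamma integral $\int(\det X)^{-t}e^{-\operatorname{tr}X}\mathrm dX$ converges exactly for $t<1$. So $\gamma=1$, and this value is attained at the smooth boundary points. For $m\ge2$ these points accumulate at $\infty$. The function $\ell$ is lower semicontinuous and $\ell(\infty,\cdot)$ does not depend on $u_0\ge0$, so $\ell(u)=u_1$.

For $m=1$ we have $\infty\notin F_1$, which forces $u_0u_1=0$. In the variables of [R], take $Q=4\begin{pmatrix}y&-1\\-1&z\end{pmatrix}$, with $u=(x^2,0)$ or $u=(0,t^2)$. Then (6.2) becomes the rate function of Lemma 5.1 or Lemma 5.2 of that paper, respectively.

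**Dyson.** Let $x_1,\dots,x_m$ be the elementary symmetric polynomials in $\lambda$, and let $\Delta=\prod_{j<l}(\lambda_l-\lambda_j)$. Take $f_1=\Delta^2$ and $U_0=1+\sum\lambda_j^2$. The Weyl chamber is mapped diffeomorphically onto a component of $\{f_1>0\}$, with $\mathrm dx=|\Delta|\,\mathrm d\lambda$. So $L_0$ corresponds to $\beta=1$ and $b=0$.

The functions $\nabla_\lambda x_j\cdot\nabla_\lambda x_l$ and $\nabla_\lambda x_j\cdot\nabla_\lambda\log|\Delta|$ are symmetric polynomials, which gives (H1). The gradient of the discriminant $f_1$ is nonzero where exactly two roots coincide, and
$$G_0=4\sum_j\lambda_j^2,\qquad G_1=4\sum_{j\ne l}(\lambda_j-\lambda_l)^{-2}.$$
This gives (H2). The values of $c_{01}$ and $d$, and then (H3), follow because $\Delta$ is harmonic and homogeneous of degree $m(m-1)/2$.

Selberg's integral $\int_{[0,1]^m}|\Delta|^{1-2t}\,\mathrm d\lambda$ converges exactly for $t<\frac12+\frac1m$, which gives $\gamma$. The local thresholds are invariant under a common translation of the $\lambda_j$. Hence $\ell(u)=\gamma u_1$, by the argument used for the Wishart process.

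For a confining potential of degree $2r$, take instead $U_0=1+\sum\lambda_j^{2r}$. Then $G_0\asymp\|\lambda\|^{4r-2}$. The functions $L_0U_0$, $\langle\nabla U_0,\nabla U_1\rangle$ and $|\nabla\sum_j\lambda_j^l|^2$, for $l<2r$, are polynomials in $\lambda$ of lower degree. So (H3) holds and all the fields of the model are admissible.

## References

[AKR] A. Alfonsi, A. Kebaier and C. Rey, Maximum likelihood estimation for Wishart processes, *Stochastic Process. Appl.* 126 (2016).

[At] M. F. Atiyah, Resolution of singularities and division of distributions, *Comm. Pure Appl. Math.* 23 (1970).

[BKR] V. I. Bogachev, N. V. Krylov and M. Röckner, On regularity of transition probabilities and invariant measures of singular diffusions under minimal conditions, *Comm. Partial Differential Equations* 26 (2001).

[BM] E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets, *Publ. Math. IHÉS* 67 (1988).

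[BOZ] D. Bakry, S. Orevkov and M. Zani, Orthogonal polynomials and diffusion operators, *Ann. Fac. Sci. Toulouse Math.* 30 (2021).

[BR] B. Bercu and A. Richou, Large deviations for the Ornstein–Uhlenbeck process with shift, *Adv. in Appl. Probab.* 47 (2015).

[DeZ] N. Demni and M. Zani, Large deviations for statistics of the Jacobi process, *Stochastic Process. Appl.* 119 (2009).

[DV] M. D. Donsker and S. R. S. Varadhan, Asymptotic evaluation of certain Markov process expectations for large time III, *Comm. Pure Appl. Math.* 29 (1976).

[DZ] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[FL] D. Filipović and M. Larsson, Polynomial diffusions and applications in finance, *Finance Stoch.* 20 (2016).

[FP] D. Florens-Landais and H. Pham, Large deviations in estimation of an Ornstein–Uhlenbeck model, *J. Appl. Probab.* 36 (1999).

[FS] G. Ferré and G. Stoltz, Large deviations of empirical measures of diffusions in weighted topologies, *Electron. J. Probab.* 25 (2020).

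[G] H. Ge, A full large-deviation principle for entropy production of diffusion processes on $\mathbb R^d$, arXiv:2612.06970.

[H] A. Hyvärinen, Estimation of non-normalized statistical models by score matching, *J. Mach. Learn. Res.* 6 (2005).

[J] P. A. Jenkins, The mutual arrangement of Wright–Fisher diffusion path measures and its impact on parameter estimation, arXiv:2410.15955.

[KKT] S. Kusuoka, K. Kuwada and Y. Tamura, Large deviation for stochastic line integrals as $L^p$-currents, *Probab. Theory Related Fields* 147 (2010).

[L] P.-L. Lions, The concentration-compactness principle in the calculus of variations. The limit case, part 1, *Rev. Mat. Iberoamericana* 1 (1985).

[P] R. G. Pinsky, *Positive Harmonic Functions and Diffusion*, Cambridge University Press, 1995.

[R] M. du Roy de Chaumaray, Large deviations for the squared radial Ornstein–Uhlenbeck process, arXiv:1407.4949.

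[W] S. Watanabe, *Algebraic Geometry and Statistical Learning Theory*, Cambridge University Press, 2009.

[Z] M. Zani, Large deviations for squared radial Ornstein–Uhlenbeck processes, *Stochastic Process. Appl.* 102 (2002).
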